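\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sub}{\mathrm{SubOpt}_\beta}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cc}{C_{\mathrm{comp}}}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{pil}}}
\newcommand{\np}{n_{\mathrm{pil}}}
\newcommand{\nc}{n_{\mathrm{cal}}}
\newcommand{\no}{n_{\mathrm{opt}}}
\newcommand{\pt}{p_{\mathrm{tie}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hp}{\widehat{\pi}}

\title{Standardized LatentCP-DPO: Conformal Pessimism\\ without Persistent Bias for Long Rankings}
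\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) can be protected against noisy feedback by training on the worst preference distribution in a conformally calibrated set, but this pessimism causes a bias that more data need not remove.
For Plackett--Luce (PL) rankings of $K$ responses, the guarantee of \citet{xu} for LatentCP-DPO charges order $K^4$ for this bias, measured in squared score error.
We introduce SCP-DPO, which uses the same three samples and has the same coverage level, but calibrates a standardized cross-entropy constraint.
We prove a finite-sample suboptimality bound whose conformal term is $O(1)$ uniformly in $K$.
This term comes only from contexts whose relative rewards have Euclidean norm $O(\log K)$.
When there are no such contexts and the policy class is well specified, the estimator is consistent at a fast rate.
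For small miscoverage levels, we show that no method with distribution-free coverage can improve either the $O(1)$ order or the $\log K$ radius.
For the original estimator, we replace $K^4$ by an instance-dependent term between $\sqrt K$ and $K$, and we show that order $K$ is attained.
\end{abstract}

\section{Introduction}
Direct Preference Optimization (DPO) fits a response policy to human comparisons or rankings by maximum likelihood \citep{rafailov}.
It gives no account of how uncertain the fitted preferences are.
LatentCP-DPO \citep{xu} supplies one.
For each context it builds a set of preference distributions that contains the true distribution with marginal probability $1-\alpha$, and it minimizes the worst-case log-loss over that set.

The main theorem of \citet{xu} bounds the suboptimality of this policy by an approximation term, a conformal term and an estimation term.
The conformal term does not vanish with the sample sizes.
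For rankings of $K$ candidates, all three terms are multiplied by a constant of order $K^4$, so longer rankings give a weaker guarantee although they carry more information.
The accompanying lower bounds cover only pairwise feedback.
This leaves two questions:
\emph{how does the cost of conformal pessimism depend on $K$}, and
\emph{can a pessimistic estimator with distribution-free coverage be consistent}?

We answer both. In the following summary, the score range and the coverage levels are fixed, and bias is measured in squared error of the $K$ comparison scores.

\begin{itemize}[leftmargin=*]
\item \textbf{A conformal term that does not grow with $K$.}
We propose standardized conformal pessimism (SCP-DPO), whose sets have coverage $1-\alpha$ even if the PL model is misspecified (Theorem~\ref{thm:cov}).
Its conformal term is $O(1)$ in place of $K^4$ (Theorem~\ref{thm:main}).

\item \textbf{No persistent bias away from ties.}
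The conformal term is proportional to the probability that the relative rewards have norm $O(\log K)$.
For independently sampled candidates with reward variance bounded below, this probability is exponentially small in $K$ (Corollary~\ref{cor:rate}).

\item \textbf{The worst-case order for the original estimator.}
Under the assumptions of \citet{xu}, the conformal term of LatentCP-DPO itself can be reduced to between $\sqrt K$ and $K$, depending on the instance (Theorem~\ref{thm:lcp}).
Order $K$ is attained (Theorem~\ref{thm:lower}(a)), so the first two results require a change of estimator.

\item \textbf{A matching lower bound for all valid sets.}
For small $\alpha$, every rule with distribution-free coverage has bias $\Omega(1)$ on an instance whose relative rewards have norm of order $\log K$ (Theorem~\ref{thm:lower}(b)).
\end{itemize}

\section{Related Work}
\textbf{Provable Preference Optimization with Rankings.}
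The closest work is \citet{xu}, which to our knowledge has the only earlier suboptimality guarantee for conformal pessimistic DPO.
We adopt its three-sample design, its transfer from score error to suboptimality, and its localization argument, which builds on \citet{bartlett}.
Without a coverage requirement, PL estimation has been analyzed by \citet{hajek} and \citet{zhu}, and \citet{lee} show that longer rankings help in online preference learning.
Our Lemma~\ref{lem:geo}(a) is a curvature estimate of the kind used by \citet{hajek}.
\citet{wu} study listwise optimization that is robust to uncertain ranking labels.

\textbf{Conformal Inference for Latent Distributions.}
\citet{zheng} obtain coverage of a latent distribution by applying Markov's inequality to an averaged conformal e-value.
\citet{zhang} use this principle for robust optimization, with sets defined by one linear constraint on the distribution.
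Our coverage proof combines their argument with the score-ratio e-value of conformal e-prediction \citep{vovk,gauthier}, and we claim no novelty for that step.
Standardizing a conformal score is also a familiar device \citep{lei}.
Our contribution is the choice of constraint and the analysis of the policy it produces.

\textbf{Limits of Distribution-Free Inference.}
\citet{barber} shows that a distribution-free confidence set for a label probability must also cover the label, and so cannot shrink to a point.
Our general lower bound uses her reduction.
Our upper bound shows that sets which do not shrink can still have an unbiased minimax solution.
For the general theory of worst-case log-loss, see \citet{grunwald}.

\section{Preliminaries}
\textbf{Direct Preference Optimization.}
For prompts $s\sim\rho$, a reward $r^\star$ and a reference policy $\pi_{\mathrm{ref}}$, let
\[
J_\beta(\pi)=\E_{s,\,a\sim\pi}[r^\star(s,a)]-\beta\,\E_s\KL(\pi\|\pi_{\mathrm{ref}}),
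\qquad
\Sub(\pi,\pi^\dagger)=J_\beta(\pi^\dagger)-J_\beta(\pi).
\]
The maximizer of $J_\beta$ is $\pi^\star\propto\pi_{\mathrm{ref}}e^{r^\star/\beta}$, and $r_\pi=\beta\log(\pi/\pi_{\mathrm{ref}})$ is the implicit reward of $\pi$.
We keep the regularity conventions of \citet{xu}.
Learned policies share the support of $\pi^\star$, both terms of $J_\beta$ are finite for the policies compared, empirical optima are attained, and suprema are measurable.

\textbf{Plackett--Luce Feedback.}
A context $D=(s,a^1,\dots,a^K)$ has $K\ge2$ candidates.
Let $x_\pi(D)$ and $x^\star(D)$ be the vectors of their rewards under $r_\pi$ and $r^\star$, centered to have sum zero.
For a ranking $y$, let $R_m=R_m(y)$ be the set of its $m$ \emph{least} preferred candidates.
The PL distribution $P_x$ has log-loss
\begin{equation}\label{eq:loss}
\ell_x(y)=-\log P_x(y)=\sum_{m=1}^K\log\sum_{i\in R_m(y)}e^{x_i}-\sum_{i=1}^Kx_i .
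\end{equation}
We write $\E_x$ and $\Var_x$ for moments under $P_x$, and $h(x)=\E_x\ell_x$ for its entropy.
The case $K=2$ is the Bradley--Terry model.
The norm $\|\cdot\|$ is Euclidean, and $\X_B=\{x:\sum_ix_i=0,\ \|x\|_\infty\le B\}$.

\textbf{Score Error and Suboptimality.}
Fix a policy class $\Pi$. Put $\Err(\pi)=\E_D\|x_\pi(D)-x^\star(D)\|^2$ and $\mathcal E_\Pi=\inf_{\pi\in\Pi}\Err(\pi)$. Define
\[
\Cc=\sup_{\pi\in\Pi}\frac{\E\big[\big((r_\pi-r^\star)(s,a)-(r_\pi-r^\star)(s,a')\big)^2\big]}{\Err(\pi)},
\]
where $a\sim\pi^\star$ and $a'\sim\pi$ are independent given $s$, and $0/0=0$.
We assume $\Cc<\infty$.
For $\pi\in\Pi$, \citet[Lemma~6 and the proof of Theorem~6]{xu} show that
\begin{equation}\label{eq:transfer}
\Sub(\pi,\pi^\dagger)\le\frac{\Cc}{2\beta}\Err(\pi)-\beta\,\E_s\KL(\pi^\dagger\|\pi^\star).
\end{equation}

\textbf{Pessimistic Estimators.}
A labeled pilot sample of size $\np$ gives a policy $\hp_{\mathrm{pil}}\in\Pi$.
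Denote its scores by $\hx=\hx(D)$ and its error by $\Ep=\Err(\hp_{\mathrm{pil}})$.
A labeled calibration sample $(D_i,y_i)_{i\le\nc}$ then gives a nonempty \emph{ambiguity set} $\A(D)$ of ranking distributions for each context.
Finally, $\no$ unlabeled contexts give
\begin{equation}\label{eq:est}
\hp\in\operatorname*{argmin}_{\pi\in\Pi}\sum_{i=1}^{\no}f_{D_i^{\mathrm{opt}}}\big(x_\pi(D_i^{\mathrm{opt}})\big),
\qquad f_D(z)=\sup_{Q\in\A(D)}\E_Q\ell_z .
\end{equation}

LatentCP-DPO, denoted $\hp_{\mathrm{LCP}}$, fixes $0<\gamma<\alpha<1$ and sets $\varepsilon=\gamma/\alpha$.
Its threshold $\widehat q$ is the $\lceil(\nc+1)(1-\gamma)\rceil$-th smallest of the losses $\ell_{\hx(D_i)}(y_i)$, or $\infty$ if this index exceeds $\nc$.
Its ambiguity set consists of the $P_u$, $u\in\mathbb R^K$, with $P_u\{\ell_{\hx}\le\widehat q\}\ge1-\varepsilon$.
If there are none, it consists of all PL distributions.

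\section{The SCP-DPO Framework}
The threshold $\widehat q$ is shared by all contexts.
The entropy of a ranking can differ between contexts by order $K$, while the loss within one context fluctuates only by order $\|\hx\|\le B\sqrt K$.
A shared threshold can therefore give the adversary far more room than coverage requires.

\subsection{Standardized Score and Calibration}
Define
\[
S(D,y)=\frac{[\ell_{\hx}(y)-h(\hx)]_+}{\|\hx\|},\qquad S_{\max}(D)=\max_yS(D,y),
\]
with $S=0$ when $\hx=0$. For $\alpha\in(0,1)$, the calibrated radius is
\[
\widehat t(D)=\left(\frac{\sum_{i\le\nc}S(D_i,y_i)^2+S_{\max}(D)^2}{\alpha(\nc+1)}\right)^{1/2}.
\]

\subsection{Ambiguity Sets and the Pessimistic Policy}
The policy $\hp_{\mathrm{SCP}}$ solves (\ref{eq:est}) with
\begin{equation}\label{eq:set}
\A_\alpha(D)=\big\{Q:\ \E_Q\ell_{\hx}\le h(\hx)+\widehat t(D)\|\hx\|\big\}.
\end{equation}
Here $Q$ ranges over all distributions on rankings.
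The set contains $P_{\hx}$, and its construction uses neither $\gamma$ nor a bound on the scores.
The inner problem in (\ref{eq:est}) is a linear program over the simplex with one further constraint.

\begin{theorem}[Finite-Sample Coverage]\label{thm:cov}
Condition on the pilot.
Suppose that the calibration units and a new unit $(D,y)$ are exchangeable, and that $y$ has distribution $Q_D$ given $D$ and the calibration sample.
Then $\PP\{Q_D\in\A_\alpha(D)\}\ge1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:cov}.
Under the PL model, the latent set $\{u:P_u\in\A_\alpha(D)\}$ thus covers $x^\star(D)$ at the same level as in \citet{xu}.

\section{Theoretical Results}
We use the sampling, boundedness and complexity conditions of \citet{xu}.

\begin{assumption}[Sampling]\label{as:1}
The three samples are independent, their contexts are i.i.d., and the labels are drawn independently from $P_{x^\star(D)}$.
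\end{assumption}

\begin{assumption}[Bounded Scores]\label{as:2}
Almost surely, $x^\star(D)\in\X_B$ and $x_\pi(D)\in\X_B$ for all $\pi\in\Pi$.
\end{assumption}

For the estimator under study, let $e_\pi(D)=f_D(x_\pi(D))-\min_{\X_B}f_D$, and let $H$ be a uniform upper bound on these functions.
Put $\mathcal H_\zeta=\{\lambda e_\pi/H:\pi\in\Pi,\ \lambda\in[0,1],\ \lambda\E_De_\pi\le H\zeta\}$.

\begin{assumption}[Localized Complexity]\label{as:3}
There are $\Cl,d\ge1$ such that, given the pilot and calibration samples and with independent Rademacher signs $\epsilon_i$,
\[
\E\sup_{\varphi\in\mathcal H_\zeta}\Big|\frac1{\no}\sum_i\epsilon_i\varphi(D_i^{\mathrm{opt}})\Big|
\le \Cl\Big(\sqrt{\frac{d\zeta}{\no}}+\frac d{\no}\Big)\qquad\text{for all }\zeta>0 .
\]
\end{assumption}

\citet{xu} take $H=\log K!+BK$.
A sufficient condition that does not depend on the estimator is the covering bound
\begin{equation}\label{eq:cover}
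\mathcal N\big(\eta,\{x_\pi:\pi\in\Pi\},\ \sup\nolimits_D\|\cdot\|_\infty\big)\le(A/\eta)^d\qquad\text{for }0<\eta\le1 .
\end{equation}
It gives Assumption~\ref{as:3} with $H=2BK$ and with $\Cl$ depending only on $A$ and $B$ (Lemma~\ref{lem:cover}).
By the volume argument, log-linear classes with $d$ features and scores in $\X_B$ satisfy (\ref{eq:cover}) with $A=1+4B$.

Below, $c$, $C$ and their numbered versions are positive constants that depend only on $B$, unless stated otherwise.
In particular, they do not depend on $K$.
Write $L=\log(2/\delta)$ and
\[
\pt=\PP\big\{\|x^\star(D)\|\le C_0\,\alpha^{-1/2}\log K\big\},
\]
and define
\begin{equation}\label{eq:E}
\mathfrak E_{\mathrm{SCP}}
=\underbrace{\frac{\Ep}{\alpha}}_{\text{pilot error}}
+\underbrace{\frac{\pt}{\alpha}}_{\text{conformal bias}}
+\underbrace{\frac{KL}{\alpha\nc}}_{\text{calibration error}}
+\underbrace{\frac{H(\Cl^2d+L)}{\no}}_{\text{estimation error}} .
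\end{equation}

\begin{theorem}[Suboptimality of SCP-DPO]\label{thm:main}
There are $C_0$ and $C$, depending only on $B$, with the following property.
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\alpha,\delta\in(0,1)$.
Given any pilot in $\Pi$, with probability at least $1-\delta$, every comparator $\pi^\dagger$ satisfies
\begin{equation}\label{eq:main}
\Sub(\hp_{\mathrm{SCP}},\pi^\dagger)\le\frac{\Cc}{2\beta}\min\big\{4KB^2,\ C\,\mathfrak E_{\mathrm{SCP}}\big\}-\beta\,\E_s\KL(\pi^\dagger\|\pi^\star).
\end{equation}
\end{theorem}

The main step is Lemma~\ref{lem:slack}.
For large $\|x\|$, it gives a ranking distribution whose best PL fit is still $x$, but whose expected loss exceeds $h(x)$ by $c\|x\|^2/\log K$.
Coverage requires an excess of order only $\|x\|$.
Once $\|\hx\|$ is a large multiple of $\log K$, the adversary can thus spend its whole budget without moving the best fit, and $f_D$ is minimized exactly at $\hx$.

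Theorem~2 of \citet{xu} has the form (\ref{eq:main}), with the minimum replaced by
\[
C_{\mathrm{PL}}\Big(\mathcal E_\Pi+\Psi+\frac{d+L}{\no}\Big),\qquad\text{where } C_{\mathrm{PL}}\ge40K^2(K-1)^2e^{4B}.
\]
Their conformal envelope $\Psi\le1$ is recalled in Appendix~\ref{app:aux}.
The next result shows that $\Psi$ is never small enough to offset $C_{\mathrm{PL}}$.

\begin{proposition}[Size of the Earlier Bound]\label{prop:old}
Under Assumptions~\ref{as:1} and~\ref{as:2}, on the calibration event on which the bound of \citet{xu} is proved,
$C_{\mathrm{PL}}\Psi\ge\max\{K^2(K-1)^2,\ 5K^2e^{2B}\}$.
\end{proposition}

Since $5K^2e^{2B}>4KB^2$, the bound (\ref{eq:main}) is the smaller one on that event for every PL instance.
The cap $4KB^2$ follows from boundedness alone, so the content of Theorem~\ref{thm:main} is the further reduction from order $K$ to $\pt$.
We next remove the conditioning on the pilot.

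\begin{corollary}[End-to-End Rate]\label{cor:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} and (\ref{eq:cover}) hold, and let the pilot minimize the empirical log-loss over $\Pi$.
With probability at least $1-2\delta$,
\[
\Sub(\hp_{\mathrm{SCP}},\pi^\star)\le\frac{C_{A,B}\,K\Cc}{\alpha\beta}
\left[\frac{\mathcal E_\Pi+\pt}K+\frac{d\log(2\np)+L}{\np}+\frac L{\nc}+\frac{d+L}{\no}\right].
\]
If the candidates are i.i.d.\ from a distribution $\nu(\cdot\mid s)$, then $(K-1)\Cc$ and $\mathcal E_\Pi/(K-1)$ do not depend on $K$.
If also $|r^\star|\le B/2$ and $\Var_{a\sim\nu}r^\star(s,a)\ge v>0$ for every $s$, then
\[
\pt\le\exp\big(-\lfloor K/2\rfloor v/(4B^2)\big)\qquad\text{whenever }\lfloor K/2\rfloor v\ge2C_0^2\alpha^{-1}\log^2K .
\]
\end{corollary}

For i.i.d.\ candidates, the conformal part of the earlier suboptimality bound therefore grows as $K^3$.
Ours is $O(1/K)$, and it is exponentially small under the variance condition.

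The same approach improves the guarantee for the unmodified estimator. Let
\[
\chi(D)=\min\left\{1,\ \frac{(\widehat q-h(\hx))^2}{\|\hx\|^4}+\frac1{\varepsilon\|\hx\|^2}\right\},
\]
with $\chi=1$ if $\hx=0$ or $\widehat q=\infty$.

\begin{theorem}[Suboptimality of LatentCP-DPO]\label{thm:lcp}
Under Assumptions~\ref{as:1}--\ref{as:3}, the conclusion of Theorem~\ref{thm:main} holds for $\hp_{\mathrm{LCP}}$, with $\mathfrak E_{\mathrm{SCP}}$ replaced by
\[
\mathfrak E_{\mathrm{LCP}}=\Ep+K\,\E_D\chi(D)+\sqrt{\frac K{\varepsilon(1-\varepsilon)}}+\frac{H(\Cl^2d+L)}{\no}.
\]
\end{theorem}

For example, suppose that the pilot is exact, that $\|x^\star(D)\|^2\ge vK$, and that $h(x^\star(D))$ has variance $O(K)$.
The calibration losses then have variance $O(K)$ by Lemma~\ref{lem:geo}(b).
For fixed levels and $\nc\ge1/\gamma$, their quantile $\widehat q$ is within $O_P(\sqrt K)$ of their mean, so the two conformal terms total $O_P(\sqrt K)$.

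For the lower bounds, call a rule for building ambiguity sets \emph{$\alpha$-valid} if, with the pilot held fixed, $\PP\{P_{x^\star(D)}\in\A(D)\}\ge1-\alpha$ for every reward function, whatever its range.
The rule may be randomized and may use the unlabeled contexts.
Both rules above are $\alpha$-valid, by Theorem~\ref{thm:cov} and by Theorem~1 of \citet{xu}.

\begin{theorem}[Worst-Case Lower Bounds]\label{thm:lower}
Fix $B,\beta>0$. There are $K_0$ and $\alpha_0>0$, depending only on $B$, such that the following hold for $K\ge K_0$.
Each instance satisfies Assumptions~\ref{as:1}--\ref{as:3} and has $\pi^\star\in\Pi$ and $\Cc\le C_{B,\beta}/K$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $0<\gamma<\alpha<1$, there is an instance with $|\Pi|=2$ on which
\[
\Sub(\hp_{\mathrm{LCP}},\pi^\star)\ge c_{B,\beta}(1-\gamma)
\]
with probability tending to one as $\np,\nc,\no\to\infty$. Here the pilot is fitted by maximum likelihood.
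\item For all $\alpha\le\alpha_0$ and $\nc\ge1$, there is an instance with $\|x^\star(D)\|\ge(B/4)\log K$ for every $D$ on which, even with the pilot set to $\pi^\star$, the estimator (\ref{eq:est}) built from any $\alpha$-valid rule satisfies
\[
\E\,\Sub(\hp,\pi^\star)\ge c_{B,\beta}/K
\]
for all sufficiently large $\no$.
\end{enumerate}
\end{theorem}

On the instance in (a), Theorem~\ref{thm:main} gives $O(1/K)$ in large samples, so the two estimators differ by a factor of order at least $K$.
In (b), taking $\nc$ and then $\no$ large removes every term of (\ref{eq:E}) except $\pt/\alpha$.
Hence, for fixed $\alpha\le\alpha_0$, no valid rule admits Theorem~\ref{thm:main} with a coefficient $o(1)$ on $\pt$, or with a radius $o(\log K)$.

\section{Conclusion}
Under PL feedback, the unavoidable bias of conformal pessimism is of constant order in squared score error, and it is confined to relative rewards of norm $O(\log K)$.
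SCP-DPO attains both orders.
The result shows that pessimism with distribution-free coverage can keep the accuracy of its pilot; it does not show that pessimism improves on the pilot.
The gain concerns long rankings: for $K=2$ the bound gives only a constant.
We have not optimized the dependence on $B$ and $\alpha$.
As in \citet{xu}, direct evaluation of the objective enumerates all $K!$ rankings, and an efficient implementation remains open.

\appendix
\section{Validity of the Ambiguity Sets}\label{app:cov}
\begin{proof}[\bf Proof of Theorem~\ref{thm:cov}]
Let $\Sigma=\sum_{i\le\nc}S(D_i,y_i)^2$ and
\[
E=\frac{(\nc+1)S(D,y)^2}{\Sigma+S(D,y)^2},
\]
with $0/0=0$. Exchangeability gives $\E E\le1$.
Let $\bar E$ be the conditional mean of $E$ given $D$ and the calibration sample.

Suppose that $Q_D\notin\A_\alpha(D)$. Then $\hx\ne0$ and $\E_{Q_D}S>\widehat t(D)$, so $S_{\max}(D)>0$. By Jensen's inequality,
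\[
\bar E\ge\frac{(\nc+1)\,\E_{Q_D}S^2}{\Sigma+S_{\max}(D)^2}=\frac{\E_{Q_D}S^2}{\alpha\,\widehat t(D)^2}>\frac1\alpha .
\]
By Markov's inequality, this happens with probability at most $\alpha$.
\end{proof}

\section{Suboptimality Upper Bounds}
\paragraph{Proof Roadmap.}
Lemma~\ref{lem:geo} collects estimates on the PL loss that are uniform in $K$.
Lemma~\ref{lem:slack} finds distributions that raise the loss without changing the best fit.
Lemma~\ref{lem:growth} uses both to show that $f_D$ grows quadratically around the pilot score, up to an explicit defect.
Lemmas~\ref{lem:est} and~\ref{lem:cover} handle sampling error.
We state the lemmas, deduce the main results, and then prove the lemmas.

\subsection{Auxiliary Results}
\begin{lemma}[Geometry of the PL Loss]\label{lem:geo}
Let $x,z\in\X_{2B}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $c\|x-z\|^2\le\KL(P_z\|P_x)\le C\|x-z\|^2$, and $|\ell_x(y)-\ell_z(y)|\le C\sqrt K\|x-z\|$ for all $y$.
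\item $\Var_z\ell_x\le C\|x\|^2$, and $\Var_u\ell_x\le CK$ for every $u\in\mathbb R^K$.
\item $|\E_z\ell_x-h(x)|\le C\|x\|\,\|x-z\|$.
\item If $x\in\X_B$ and $0\le\lambda\le\lambda'\le2$, then $\E_{\lambda x}\ell_x-\E_{\lambda'x}\ell_x\ge c_1(\lambda'-\lambda)\|x\|^2$.
\end{enumerate}
\end{lemma}

Let $g_x(y)=\nabla_x\ell_x(y)$, and define
\[
\Gamma(x)=\max\{\E_Q\ell_x-h(x):\ \E_Qg_x=0\}.
\]
The distribution $Q=P_x$ is feasible, so $\Gamma(x)\ge0$.

\begin{lemma}[Raising the Loss without Moving the Fit]\label{lem:slack}
If $x\in\X_B$ and $\|x\|\ge C$, then $\Gamma(x)\ge c\|x\|^2/\log K$.
\end{lemma}

\begin{lemma}[Growth around the Pilot]\label{lem:growth}
For all $z\in\X_B$,
\begin{equation}\label{eq:growth}
f_D(z)-f_D(\hx)\ge c\|z-\hx\|^2-b(D),
\end{equation}
where
\[
b(D)=\begin{cases}
C\,\widehat t(D)^2\,\I\{\|\hx\|\le C(1+\widehat t(D))\log K\}&\text{for SCP-DPO},\\[2pt]
CK\chi(D)+C\sqrt{K/(\varepsilon(1-\varepsilon))}&\text{for LatentCP-DPO}.
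\end{cases}
\]
\end{lemma}

\begin{lemma}[From Growth to Score Error]\label{lem:est}
Condition on the pilot and calibration samples, and suppose that (\ref{eq:growth}) and Assumptions~\ref{as:1}--\ref{as:3} hold.
With probability at least $1-\delta/2$,
\[
\Err(\hp)\le C\big[\Ep+\E_Db(D)+H(\Cl^2d+L)/\no\big].
\]
\end{lemma}

\begin{lemma}[Consequences of the Covering Bound]\label{lem:cover}
Let Assumptions~\ref{as:1} and~\ref{as:2} and (\ref{eq:cover}) hold.
For any nonempty ambiguity sets, Assumption~\ref{as:3} holds with $H=2BK$ and $\Cl=C_{A,B}$.
With probability at least $1-\delta$, the maximum-likelihood pilot satisfies
\[
\Ep\le C_{A,B}\big[\mathcal E_\Pi+K(d\log(2\np)+L)/\np\big].
\]
\end{lemma}

\subsection{Proof of the Main Upper Bounds}
\begin{proof}[\bf Proof of Theorems~\ref{thm:main} and~\ref{thm:lcp}]
By (\ref{eq:transfer}) it suffices to bound $\Err(\hp)$, which is always at most $4KB^2$.
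Theorem~\ref{thm:lcp} then follows directly from Lemmas~\ref{lem:growth} and~\ref{lem:est}.
For Theorem~\ref{thm:main} it remains to bound $\E_Db(D)$.

Since $\ell_0$ is constant, Lemma~\ref{lem:geo}(a) gives $S^2\le CK$.
Parts (b) and (c) give $\E S^2\le C(1+\Ep)$.
For $X\in[0,1]$ we have $\E e^X\le e^{2\E X}$, so the Chernoff bound gives
\[
\sum_{i\le\nc}S(D_i,y_i)^2\le2\nc\E S^2+CKL
\]
with probability at least $1-\delta/2$.
Put $\kappa=\Ep+KL/\nc$. On this event, $\widehat t(D)^2\le C(1+\kappa)/\alpha$ for all $D$.

If $\kappa\ge1$, then $b(D)\le C\kappa/\alpha$. If $\kappa<1$, then for some $C'$ depending only on $B$,
\begin{align*}
b(D)&\le\frac C\alpha\,\I\{\|\hx\|\le C'\alpha^{-1/2}\log K\}\\
&\le\frac C\alpha\Big(\I\{\|x^\star\|\le(C'+2)\alpha^{-1/2}\log K\}+\|\hx-x^\star\|^2\Big).
\end{align*}
Indeed, if the first indicator is one and the second is zero, then $\|\hx-x^\star\|\ge2\log2>1$.
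With $C_0=C'+2$, both cases give $\E_Db(D)\le C(\pt+\kappa)/\alpha$.
Lemma~\ref{lem:est} and a union bound finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rate}]
The first claim combines Theorem~\ref{thm:main} and Lemma~\ref{lem:cover}.
For i.i.d.\ candidates, $\Err(\pi)=(K-1)\E_s\Var_{a\sim\nu}(r_\pi-r^\star)$, which gives the second.
For the third, note that
\[
\|x^\star\|^2\ge\sum_{j\le K/2}\tfrac12\big(r^\star(s,a^{2j})-r^\star(s,a^{2j-1})\big)^2 .
\]
Given $s$, the summands are independent, lie in $[0,B^2/2]$ and have mean at least $v$.
By the multiplicative Chernoff bound, their sum is at most $\lfloor K/2\rfloor v/2$ with probability at most $\exp(-\lfloor K/2\rfloor v/(4B^2))$.
\end{proof}

\subsection{Proofs of Auxiliary Results}\label{app:aux}
For $x\in\X_{2B}$, write $w_i=e^{x_i}$ and $W(U)=\sum_{i\in U}w_i$.
Let $k_i$ be the position of candidate $i$ counted from the bottom, so that $i\in R_m$ exactly when $k_i\le m$.
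Under $P_x$, the set $R_{m-1}$ is obtained from $R_m$ by removing $i$ with probability $w_i/W(R_m)\in[c/m,C/m]$.
Hence
\begin{equation}\label{eq:surv}
P_x\{k_i\le m\}\le e^{-c\Lambda(m)},\qquad\text{where }\Lambda(m)=\sum_{j=m+1}^K\frac1j .
\end{equation}
Differentiating (\ref{eq:loss}) gives
\begin{equation}\label{eq:deriv}
g_x(y)_i=\sum_{m\ge k_i}\frac{w_i}{W(R_m)}-1,
\qquad
v^\top\nabla^2\ell_x(y)\,v=\sum_m\ \sum_{\{i,j\}\subseteq R_m}\frac{w_iw_j(v_i-v_j)^2}{W(R_m)^2}.
\end{equation}
If $k_i=m+1$ and $k_j=m$, exchanging $i$ and $j$ alters only $R_m$.
By the mean value theorem, it changes $\ell_x$ by
\begin{equation}\label{eq:swap}
\theta(x_i-x_j),\qquad\text{where } c/m\le\theta\le\min\{1,C/m\}.
\end{equation}
We also use Hardy's inequality and its adjoint: for every finite real sequence $(a_j)$,
\begin{equation}\label{eq:hardy}
\sum_m\Big(\frac1m\sum_{j\le m}a_j\Big)^2\le4\sum_ja_j^2,
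\qquad
\sum_m\Big(\sum_{j\ge m}\frac{a_j}j\Big)^2\le4\sum_ja_j^2 .
\end{equation}
Finally, $P_u$ is the distribution of the decreasing order of the variables $u_i+G_i$, where the $G_i$ are i.i.d.\ standard Gumbel.
In particular, $i$ precedes $j$ with probability $\sigma(u_i-u_j)$, where $\sigma$ is the logistic function.

\begin{proof}[\bf Proof of Lemma~\ref{lem:geo}]
(a) Let $v$ have sum zero.
The $m$-th term of the Hessian in (\ref{eq:deriv}) is the variance of $v$ under the weights $w_i/W(R_m)$.
The Hessian form is therefore at most
\[
\sum_iv_i^2\big(g_x(y)_i+1\big)\le C\sum_iv_i^2\big(g_z(y)_i+1\big),
\]
and the right side has $P_z$-mean $C\|v\|^2$ because $\E_zg_z=0$.

The form is also at least $cK^{-2}\sum_{i<j}(v_i-v_j)^2N_{ij}$, where $N_{ij}$ is one plus the number of candidates ahead of both $i$ and $j$.
Any third candidate is ahead of both with probability at least $c$, so $\E_zN_{ij}\ge cK$.
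Since $\sum_{i<j}(v_i-v_j)^2=K\|v\|^2$, we obtain
\begin{equation}\label{eq:hess}
c\|v\|^2\le\E_z[v^\top\nabla^2\ell_x\,v]\le C\|v\|^2 .
\end{equation}
Taylor expansion of $x\mapsto\E_z\ell_x$ at its stationary point $z$ gives the KL bounds.
The second inequality in (\ref{eq:hardy}) with $a_j=1$ gives $\|g_x(y)\|\le C\sqrt K$, and hence the Lipschitz bound.

(b) Generate $Y\sim P_u$ from Gumbel variables, and let $Y^i$ be $Y$ with candidate $i$ moved to the top.
Then $Y^i$ does not depend on $G_i$, so the Efron--Stein inequality gives
$\Var_u\ell_x\le\E\sum_i(\ell_x(Y)-\ell_x(Y^i))^2$.
Let $x_{[m]}$ be the score of the candidate in position $m$ from the bottom of $Y$. By (\ref{eq:swap}),
\[
|\ell_x(Y)-\ell_x(Y^i)|\le C|x_i|\Lambda(k_i)+C\sum_{m>k_i}\frac{|x_{[m]}|}m .
\]
As $i$ varies, $k_i$ runs through $1,\dots,K$. Thus (\ref{eq:hardy}) yields
\[
\Var_u\ell_x\le C\|x\|^2+C\,\E_u\sum_ix_i^2\Lambda(k_i)^2 .
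\]
For any $u$ this is at most $CK$, because $\sum_m\Lambda(m)^2\le4K$.
For $u=z$, (\ref{eq:surv}) gives $P_z\{\Lambda(k_i)\ge t\}\le e^{-ct}$, so $\E_z\Lambda(k_i)^2\le C$.

(c) Let $x_t=x+t(z-x)$.
The derivative of $\E_{x_t}\ell_x$ in $t$ is $-\operatorname{Cov}_{x_t}(\ell_x,\langle g_{x_t},z-x\rangle)$.
The first argument has variance at most $C\|x\|^2$ by (b).
The second has variance at most $C\|z-x\|^2$ by the information identity and (\ref{eq:hess}).
Apply Cauchy--Schwarz and integrate over $t\in[0,1]$.

(d) Rank the candidates by $tx_i+G_i$, and let $t$ increase from $\lambda$ to $\lambda'$.
Almost surely, the ranking changes by adjacent exchanges, each of which lifts the candidate with the larger score.
A pair with score gap $\Delta>0$ is exchanged with probability $\sigma(\lambda'\Delta)-\sigma(\lambda\Delta)\ge c(\lambda'-\lambda)\Delta$.
By (\ref{eq:swap}), the exchange lowers $\ell_x$ by at least $c\Delta/K$.
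Summing over pairs proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slack}]
For a nonempty set $U\subseteq[K]$, put
\[
\mu(U)=\frac{W(U)}{|U|},\qquad
T(U)=\sum_{i\in U}(w_i-\mu(U))^2=\frac1{|U|}\sum_{\{i,j\}\subseteq U}(w_i-w_j)^2 .
\]
Since $T(U)=\min_t\sum_{i\in U}(w_i-t)^2$, it increases with $U$.
Write $T=T([K])$. Then $c\|x\|^2\le T\le CK$, so we may assume that both $T$ and $K$ exceed any given constant depending on $B$.
The proof has five steps.

\medskip\noindent\textbf{Step 1: Duality and a decomposition.}
Linear programming duality gives
\[
\Gamma(x)=\min_{a\in\mathbb R^K}\Big(\max_yF_a(y)-\E_xF_a\Big),\qquad F_a=\ell_x+\langle a,g_x\rangle .
\]
Fix $a$. Up to an additive constant, $F_a(y)=\sum_m\phi(R_m)$, where
\[
\phi(U)=\log W(U)+\frac{\sum_{i\in U}a_iw_i}{W(U)} .
\]
For $R\subseteq[K]$, let $V(R)$ be the maximum of $\sum_{m\le|R|}\phi(R_m)$ over rankings of $R$, minus its mean under the PL distribution on $R$.
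We must show that $V:=V([K])\ge cT/\log K$.
Given $R_n$, the bottom $n$ candidates follow the PL distribution on $R_n$. Reordering them optimally shows that
\begin{equation}\label{eq:markov}
V\ge\E_xV(R_n)\qquad\text{for every }n .
\end{equation}

For $i\in R$, let $\xi_i^R=a_iw_i-\mu(R)-\kappa_Rw_i$, where the scalar $\kappa_R$ is chosen so that $\sum_{i\in R}\xi^R_i=0$.
Let $\psi(t)=\log t+1/t-1$, which lies between $c(t-1)^2$ and $C(t-1)^2$ on $[e^{-2B},e^{2B}]$.
For nonempty $U\subseteq R$, substitution gives
\begin{equation}\label{eq:decomp}
\phi(U)=\big[\log(|U|\mu(R))+1+\kappa_R\big]+\psi\Big(\frac{\mu(U)}{\mu(R)}\Big)+\frac{\sum_{i\in U}\xi_i^R}{W(U)} .
\end{equation}
The bracket depends on $U$ only through $|U|$, so its total is the same for all rankings of $R$.

\medskip\noindent\textbf{Step 2: Drift of the mean weight.}
Consider a PL ranking of a set $R$ of size $n$.
If $I$ is the candidate removed from $R_j$, then $\mu(R_j)-\mu(R_{j-1})=(w_I-\mu(R_j))/(j-1)$.
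Given $R_j$, this increment has mean $T(R_j)/((j-1)W(R_j))$ and second moment at most $CT/j^3$.
Summing over $m<j\le n$, we can write $\mu(R)-\mu(R_m)=X_m+M_m$, where $X_m$ is the sum of the conditional means and $M_m$ is a sum of martingale differences. They satisfy
\begin{equation}\label{eq:drift}
\frac{c\,T(R_m)(n-m)}{n^2}\le X_m\le\frac{CT(n-m)}{m^2},\qquad \E M_m^2\le\frac{CT(n-m)}{m^3}.
\end{equation}
Consequently,
\begin{equation}\label{eq:psi}
\E\,\psi\Big(\frac{\mu(R_m)}{\mu(R)}\Big)\le C\Big[\frac{T^2(n-m)^2}{m^4}+\frac{T(n-m)}{m^3}\Big].
\end{equation}

\medskip\noindent\textbf{Step 3: Sorting a top block.}
Let $\vartheta>0$ be a small constant, fixed in Step 4. Until then, $c$ and $C$ do not depend on $\vartheta$.
We claim that if $n=|R|\ge K/2$, $\vartheta n\ge2$ and $\vartheta T\ge1$, then
\begin{equation}\label{eq:block}
V(R)\ge c\vartheta^2\|\xi^R\|_1-C\vartheta^3T^2/K .
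\end{equation}
Write $\xi=\xi^R$ and $p=\lfloor\vartheta n\rfloor$.
Draw a PL ranking of $R$, and sort its top $p$ candidates $I_1,\dots,I_p$ so that smaller values of $\xi$ come first.
The expected change in $\sum_m\phi(R_m)$ is a lower bound on $V(R)$.
Only the sets $R_{n-k}$ with $k\le p$ can change. We treat the last two terms of (\ref{eq:decomp}) in turn.

The $\psi$ terms are nonnegative after sorting.
Before sorting, their expected sum over these sets is at most $C(\vartheta^3T^2+\vartheta^2T)/K\le C\vartheta^3T^2/K$, by (\ref{eq:psi}).

In the last term, the numerator at $R_{n-k}$ is minus the sum of $\xi$ over the top $k$ candidates.
Replace each denominator by $W(R)$.
For either order, the total error is at most $C(p/n)^2\sum_{j\le p}|\xi_{I_j}|$, whose mean is at most $C\vartheta^3\|\xi\|_1$.
After this replacement, sorting by adjacent exchanges increases the sum by exactly
\[
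\frac1{W(R)}\sum_{j<k\le p}[\xi_{I_j}-\xi_{I_k}]_+ .
\]
For distinct $i,i'\in R$ and $j<k\le p$, we have $\PP\{I_j=i,I_k=i'\}\ge(c/n)^2(1-C/n)^p\ge c/n^2$ when $\vartheta$ is small.
Since $\xi$ has sum zero, Jensen's inequality gives $\sum_{i,i'}[\xi_i-\xi_{i'}]_+\ge n\sum_i[\xi_i]_+=n\|\xi\|_1/2$.
The expected increase is therefore at least $c\vartheta^2\|\xi\|_1$.
For small $\vartheta$ this absorbs the error $C\vartheta^3\|\xi\|_1$, which proves (\ref{eq:block}).

\medskip\noindent\textbf{Step 4: The vector $\xi^R$ cannot be small at two stages.}
Let $R=[K]$, $n=\lceil K/2\rceil$ and $R'=R_n$, and write $\mu=\mu(R)$ and $\mu'=\mu(R')$. For $i\in R'$,
\[
\xi_i^{R'}-\xi_i^R=(\mu-\mu')+(\kappa_R-\kappa_{R'})w_i .
\]
Multiply by the bounded numbers $(\mu'-w_i)/w_i$ and sum over $R'$. The last term cancels, and
\[
\sum_{i\in R'}\frac{\mu'-w_i}{w_i}=\sum_{i\in R'}\frac{(\mu'-w_i)^2}{w_i\mu'}\ge c\,T(R').
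\]
Together with (\ref{eq:drift}), this gives
\[
\|\xi^R\|_1+\|\xi^{R'}\|_1\ge c\,T(R')\,|\mu-\mu'|\ge c\,T(R')^2/K-CT|M_n| ,
\]
where $\E|M_n|\le C\sqrt T/K$.
A given pair of candidates lies in $R'$ with probability at least $(1-C/K)^{K/2}\ge c$, so $\E T(R')\ge cT$.
For large $T$ it follows that
\[
\|\xi^R\|_1+\E\|\xi^{R'}\|_1\ge(cT^2-CT^{3/2})/K\ge cT^2/K .
\]
Now (\ref{eq:markov}) and (\ref{eq:block}) give $2V\ge V(R)+\E V(R')\ge(c\vartheta^2-C\vartheta^3)T^2/K$.
Fix $\vartheta$ small enough that this coefficient is positive. Using (\ref{eq:block}) once more, we obtain
\begin{equation}\label{eq:two}
T^2/K\le CV\qquad\text{and}\qquad\|\xi^{[K]}\|_1\le CV .
\end{equation}

\medskip\noindent\textbf{Step 5: Sorting the bottom.}
Let $\Upsilon(y)=\sum_m\psi(\mu(R_m)/\mu)$.
In (\ref{eq:decomp}) with $R=[K]$, the last terms sum to at most $C\|\xi^{[K]}\|_1\log K$ in absolute value. By (\ref{eq:two}),
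\begin{equation}\label{eq:ups}
\max_y\Upsilon(y)-\E_x\Upsilon\le CV\log K .
\end{equation}

For one of the two signs, the deviations $w_i-\mu$ of that sign have squares summing to at least $T/2$.
Put those candidates at the bottom, with larger $|w_i-\mu|$ lower.
At each of their positions $m$, the quantity $|\mu(R_m)-\mu|$ is at least the absolute deviation of the candidate in position $m$.
Hence $\max_y\Upsilon\ge c_2T$.

To bound the mean, take $\eta\in(0,1/2)$ with $\eta K\ge1$.
By (\ref{eq:hardy}) and (\ref{eq:surv}), the terms with $m\le\eta K$ contribute at most
\[
C\sum_i(w_i-\mu)^2P_x\{k_i\le\eta K\}\le C(2\eta)^cT .
\]
Fix $\eta$ so that this is at most $c_2T/2$.
By (\ref{eq:psi}) and (\ref{eq:two}), the other terms contribute at most $C(T^2+T)/K\le CV$.
Thus (\ref{eq:ups}) gives $c_2T/2\le CV\log K$.
All constants are independent of $a$, so the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:growth}]
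Write $x=\hx$ and $f=f_D$. For $u\in\X_{2B}$, Lemma~\ref{lem:geo}(a) gives
\begin{equation}\label{eq:three}
\E_u\ell_z-\E_u\ell_x=\KL(P_u\|P_z)-\KL(P_u\|P_x)\ge c\|z-x\|^2-C\|u-x\|^2 .
\end{equation}

\emph{SCP-DPO.} Put $t=\widehat t(D)$ and $\tau=h(x)+t\|x\|$, so that $f(x)\le\tau$.
We first prove (\ref{eq:growth}) with $b=Ct^2$.
If $t\ge c_1\|x\|$, then $P_x\in\A_\alpha(D)$ gives
\[
f(z)\ge h(x)+c\|z-x\|^2\ge\tau-t^2/c_1+c\|z-x\|^2 .
\]
If $t<c_1\|x\|$, then Lemma~\ref{lem:geo}(d) and continuity give $\lambda\in[0,1]$ with $\E_{\lambda x}\ell_x=\tau$ and $(1-\lambda)\|x\|\le t/c_1$.
Then $P_{\lambda x}\in\A_\alpha(D)$, and we apply (\ref{eq:three}) with $u=\lambda x$.

Now suppose that $\|x\|>C(1+t)\log K$ with $C$ large.
Lemma~\ref{lem:slack} gives $\Gamma(x)>2t\|x\|$.
Let $Q^\star$ attain $\Gamma(x)$, and put
\[
Q=(1-\theta)P_x+\theta Q^\star,\qquad\theta=t\|x\|/\Gamma(x)<1/2 .
\]
Then $\E_Q\ell_x=\tau$, so $Q\in\A_\alpha(D)$.
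Convexity of the loss and $\E_{Q^\star}g_x=0$ imply $\E_{Q^\star}\ell_z\ge\E_{Q^\star}\ell_x$. Therefore
\[
f(z)\ge\E_Q\ell_z\ge\tau+\tfrac12\KL(P_x\|P_z),
\]
which gives (\ref{eq:growth}) with $b=0$.

\emph{LatentCP-DPO.} Let $c_3\in(0,1)$ be small.
If $\chi\ge c_3$, the claim follows from $|f(z)-f(x)|\le2BK$ and $\|z-x\|^2\le4B^2K$.

Otherwise, put $\tau=\widehat q-C_1\|x\|/\sqrt\varepsilon$, where $C_1^2$ is the constant in Lemma~\ref{lem:geo}(b).
Then $|\tau-h(x)|\le C\sqrt\chi\,\|x\|^2\le c_1\|x\|^2$.
By Lemma~\ref{lem:geo}(d), there is $\lambda\in[0,2]$ with $\E_{\lambda x}\ell_x=\tau$ and $|\lambda-1|\le C\sqrt\chi$.
Chebyshev's inequality gives $P_{\lambda x}\{\ell_x>\widehat q\}\le\varepsilon$.
So $P_{\lambda x}$ meets the constraint defining the ambiguity set, and (\ref{eq:three}) yields
\[
f(z)\ge\tau+c\|z-x\|^2-CK\chi .
\]
Conversely, suppose that $P_u$ meets this constraint and $\E_u\ell_x>\widehat q$. By Lemma~\ref{lem:geo}(b),
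\[
1-\varepsilon\le P_u\{\ell_x\le\widehat q\}\le CK/(\E_u\ell_x-\widehat q)^2 .
\]
Hence $f(x)\le\widehat q+C\sqrt{K/(1-\varepsilon)}\le\tau+C\sqrt{K/(\varepsilon(1-\varepsilon))}$.
Subtracting the two bounds proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:est}]
We first repeat the localization step of \citet[Lemma~5]{xu}.
Let $\widehat\E$ be the average over the optimization sample, and let $\zeta=\max\{1024\Cl^2d,64L\}/\no$.
Assumption~\ref{as:3} and symmetrization show that $Z=\sup_{\varphi\in\mathcal H_\zeta}|\widehat\E\varphi-\E\varphi|$ has mean at most $\zeta/8$.
The members of $\mathcal H_\zeta$ take values in $[0,1]$ and have variance at most $\zeta$.
Bousquet's inequality \citep[Theorem~A.1]{bartlett} then gives, with probability at least $1-\delta/2$,
\[
Z\le\E Z+\sqrt{2(\zeta+2\E Z)L/\no}+L/(3\no)\le\zeta/3 .
\]
Rescaling each $e_\pi$ into $\mathcal H_\zeta$ yields $|\widehat\E e_\pi-\E e_\pi|\le(\E e_\pi+H\zeta)/3$ for all $\pi\in\Pi$.
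Since $\widehat\E e_{\hp}\le\widehat\E e_{\hp_{\mathrm{pil}}}$, it follows that $\E e_{\hp}\le2\E e_{\hp_{\mathrm{pil}}}+H\zeta$.

By (\ref{eq:growth}), $e_{\hp_{\mathrm{pil}}}\le b$ and $c\|x_\pi-\hx\|^2\le e_\pi+b$ pointwise.
Thus $c\,\E\|x_{\hp}-\hx\|^2\le3\E b+H\zeta$.
Finally, $\Err(\hp)\le2\E\|x_{\hp}-\hx\|^2+2\Ep$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cover}]
Constants here may also depend on $A$.
For centered scores, (\ref{eq:loss}) gives $|\ell_x-\ell_z|\le K\|x-z\|_\infty$, and $f_D$ inherits this bound.
So $e_\pi\le2BK=H$, and $\mathcal H_\zeta$ has internal $2^{-j}$-nets in the supremum norm with log-cardinality at most $Cd(j+1)$.
For $j=0$ we take the net $\{0\}$.

We chain along these nets as in \citet[Lemma~2]{xu}.
Consecutive approximants $\varphi_j$ and $\varphi_{j-1}$ of a function differ by at most $3\cdot2^{-j}$, so
\[
\E(\varphi_j-\varphi_{j-1})^2\le3\cdot2^{-j}\,\E(\varphi_j+\varphi_{j-1})\le6\zeta2^{-j}.
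\]
By Bernstein's maximal inequality, level $j$ contributes at most
\[
C\sqrt{d\zeta2^{-j}(j+1)/\no}+Cd2^{-j}(j+1)/\no
\]
to the Rademacher average. Summing over $j$ gives Assumption~\ref{as:3}.

For the pilot, let $\Delta_\pi=\ell_{x_\pi(D)}(y)-\ell_{x^\star(D)}(y)$, so that $|\Delta_\pi|\le2BK$.
Lemma~\ref{lem:geo}(a) gives $c\,\Err(\pi)\le\E\Delta_\pi\le C\,\Err(\pi)$ and $\E\Delta_\pi^2\le CK\E\Delta_\pi$.
Apply Bernstein's inequality on a $1/\np$-net of the score class; passing to the net changes $\Delta_\pi$ by at most $K/\np$.
With probability at least $1-\delta$, the pilot-sample average of every $\Delta_\pi$ is within
\[
\tfrac12\E\Delta_\pi+CK(d\log(2\np)+L)/\np
\]
of its mean. Comparing the empirical minimizer with each $\pi\in\Pi$ gives the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:old}]
Let $\mathcal C=\{y:\ell_{\hx}(y)\le\widehat q\}$ and $t_D=1-P_{x^\star(D)}(\mathcal C)$.
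For two rankings, call the fraction of $m\in\{1,\dots,K-1\}$ at which their sets $R_m$ differ their \emph{disagreement}.
Let $\omega_D$ be the largest disagreement within $\mathcal C$, with $\omega_D=1$ if $\mathcal C$ is empty.
The envelope of \citet{xu} is
\[
\Psi=\min\{1,\ \varepsilon^2+(1-\varepsilon^2)(\widetilde\eta+\gamma+L/\nc)\},
\qquad
\widetilde\eta=\E_D\frac{2\varepsilon\omega_D+(1-\varepsilon)\omega_D^2}{1+\varepsilon}\ge\E_D\omega_D^2 .
\]
On their calibration event, $\E_Dt_D\le2\gamma+4L/(3\nc)$. Hence $\Psi\ge\frac12\E_D(\omega_D^2+t_D)$.

For $1\le m<K$, any given value of $R_m$ fixes the order of some pair, so it has probability at most $\sigma(2B)$.
Two independent true rankings therefore have mean disagreement at least $\sigma(-2B)\ge e^{-2B}/2$.
This mean is also at most $\omega_D+2t_D$.
By Cauchy--Schwarz,
\[
\omega_D^2+t_D\ge(\omega_D+2t_D)^2/5\ge e^{-4B}/20 .
\]
Moreover, either $\omega_D\ge1/(K-1)$, or $\omega_D=0$ and $t_D\ge e^{-2B}/4$.
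In both cases $\omega_D^2+t_D\ge e^{-2B}/(4(K-1)^2)$.
Multiplying these two lower bounds by $C_{\mathrm{PL}}/2\ge20K^2(K-1)^2e^{4B}$ gives the claim.
\end{proof}

\section{Worst-Case Lower Bounds}
In both constructions, each prompt has exactly $K$ responses, all of which are ranked, and $\pi_{\mathrm{ref}}$ is uniform.
A score $x\in\X_B$ corresponds to the policy $\operatorname{softmax}(x/\beta)$, and we take $r^\star=x^\star$.
All policy probabilities lie between $e^{-2B/\beta}/K$ and $e^{2B/\beta}/K$.
The upper bound gives $\Cc\le4e^{2B/\beta}/K$.
The lower bound shows that log-sum-exp has curvature at least $e^{-2B/\beta}/K$ in centered directions, so
\begin{equation}\label{eq:reverse}
\Sub(\pi,\pi^\star)=\beta\,\E_s\KL(\pi\|\pi^\star)\ge\frac{e^{-2B/\beta}}{2\beta K}\Err(\pi).
\end{equation}
Both policy classes below are finite-dimensional, so they satisfy (\ref{eq:cover}).
For a ranking $y$ and $\eta>0$, let $u_{y,\eta}$ be a centered score with $P_{u_{y,\eta}}(y)\ge1-\eta$. Scores with large successive gaps have this property.

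\subsection{Lower Bound for LatentCP-DPO}
\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(a)]
Take two prompts. The first has probability $(1+\gamma)/2$ and true score $0$.
The second has true score $x^\circ$, with $\lfloor K/2\rfloor$ entries equal to $B$, as many equal to $-B$, and one zero if $K$ is odd.
Let $\Pi=\{\pi^\star,\pi'\}$, where $x_{\pi'}=x^\star/2$.

By the law of large numbers, three events hold with probability tending to one.
The pilot is $\pi^\star$.
The second prompt occurs in the optimization sample.
The first prompt occurs more than $\gamma(\nc+1)$ times in the calibration sample, which forces $\widehat q\ge\log K!$.
We work on these events, and let $f$ be the pessimistic loss at the second prompt.

We have $\min_y\ell_{x^\circ}\le\log K!\le\max_y\ell_{x^\circ}$, and an adjacent exchange changes $\ell_{x^\circ}$ by at most $2B$.
So some $y$ satisfies $\log K!-2B\le\ell_{x^\circ}(y)\le\log K!\le\widehat q$.
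The ambiguity set contains $P_{u_{y,\eta}}$ for all $\eta\le\varepsilon$. Letting $\eta\to0$ gives $f(x^\circ)\ge\log K!-2B$.

For $K\ge8$, every $R_m$ with $m\ge3K/4$ contains at least $K/8$ candidates of each sign.
By (\ref{eq:deriv}), the map $\lambda\mapsto\ell_{\lambda x^\circ}(y)$ thus has second derivative at least $cK$ on $[0,1]$, for every $y$.
Since $\ell_0=\log K!$,
\[
f(x^\circ/2)\le\tfrac12\log K!+\tfrac12f(x^\circ)-cK\le f(x^\circ)+B-cK<f(x^\circ)
\]
for large $K$.
The two policies agree at the first prompt, so $\hp_{\mathrm{LCP}}=\pi'$.
Its score error is $(1-\gamma)\|x^\circ\|^2/8\ge c(1-\gamma)K$, and (\ref{eq:reverse}) finishes the proof.
\end{proof}

\subsection{Lower Bound for Every Valid Rule}
\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(b)]
We show that Lemma~\ref{lem:slack} is tight near a sparse score, and that coverage requires more room there than $\Gamma$ provides.

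\medskip\noindent\textbf{Step 1: Construction of the instance.}
Let $p=\lfloor\log^2K\rfloor$ and $x^\circ_i=(B/2)(\I\{i\le p\}-p/K)$.
Take $N=\lceil(\nc+1)^2/\alpha\rceil$ equally likely prompts, each with true score $x^\circ$.
Let $\Pi$ contain every assignment of scores in $\X_B$ to the prompts.

Put $\delta_0=\min\{1,B/4\}$, and let $\mathcal B$ be the set of centered vectors within distance $\delta_0$ of $x^\circ$.
It lies in the relative interior of $\X_B$.
For large $K$, every $x\in\mathcal B$ satisfies $(B/4)\log K\le\|x\|\le B\log K$.

\medskip\noindent\textbf{Step 2: An upper bound on $\Gamma$.}
Fix $x\in\mathcal B$ and use the notation of the proof of Lemma~\ref{lem:slack}.
The choice $a_i=\mu/w_i$ makes $\xi^{[K]}=0$, so $F_a-\Upsilon$ is constant by (\ref{eq:decomp}).
Every $Q$ with $\E_Qg_x=0$ therefore satisfies
\[
\E_Q\ell_x-h(x)=\E_Q\Upsilon-\E_x\Upsilon\le C\,\E_Q\sum_m(\mu(R_m)-\mu)^2 .
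\]
By (\ref{eq:deriv}), for each $i$,
\[
1=\E_Q\sum_{m\ge k_i}\frac{w_i}{W(R_m)}\ge c\,Q\{k_i\le\sqrt K\}\log K .
\]
By (\ref{eq:hardy}), the terms with $m\le\sqrt K$ thus contribute at most $CT/\log K\le C\|x\|^2/\log K\le C\log K$.

For the other terms, split the vector $(w_i-\mu)_i$ into its first $p$ coordinates and the rest.
The first part has $\ell_1$ norm at most $Cp$, so it contributes at most $\sum_{m>\sqrt K}Cp^2/m^2\le C$.
The second has Euclidean norm at most $Cp/\sqrt K+C\delta_0\le C$, so it contributes at most $C$ by (\ref{eq:hardy}).
Hence $\Gamma(x)+1\le C_2\|x\|$ on $\mathcal B$.

\medskip\noindent\textbf{Step 3: True rankings often exceed this level.}
For $x\in\mathcal B$, let $\mathcal Y_x=\{y:\ell_x(y)>h(x)+\Gamma(x)+1\}$.
Put $\lambda=1-C_3/\|x\|$, which lies in $[0,1]$ for large $K$.
Under $P_{\lambda x}$, Lemma~\ref{lem:geo} shows that $\ell_x$ has mean at least $h(x)+c_1C_3\|x\|$ and variance at most $C\|x\|^2$.
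For a large constant $C_3$, Step 2 and Chebyshev's inequality give $P_{\lambda x}(\mathcal Y_x)\ge1/2$.
By data processing and Lemma~\ref{lem:geo}(a),
\[
\tfrac12\log\frac1{P_{x^\circ}(\mathcal Y_x)}-\log2\le\KL(P_{\lambda x}\|P_{x^\circ})\le C(C_3+1)^2 .
\]
So $P_{x^\circ}(\mathcal Y_x)\ge p_0$ for all $x\in\mathcal B$, where $p_0>0$ depends only on $B$. Set $\alpha_0=p_0/4$.

\medskip\noindent\textbf{Step 4: Valid sets cover nearly deterministic rankings.}
This step follows \citet{barber}.
Let $\eta=\min\{\alpha/(2\nc),1/(2BK)\}$, and write $u_y=u_{y,\eta}$.
Consider a second experiment, in which each context $D$ receives an independent $Y_D\sim P_{x^\circ}$ and has true score $u_{Y_D}$.
For a fresh context $D$, validity gives $\PP\{P_{u_{Y_D}}\notin\A(D)\}\le\alpha$ in that experiment.

The calibration contexts and $D$ are all distinct, except with probability $(\nc+1)^2/(2N)\le\alpha/2$.
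All calibration labels equal the corresponding $Y_{D_i}$, except with probability $\nc\eta\le\alpha/2$.
The joint distribution of the data, $D$ and $Y_D$ is therefore within total variation $\alpha$ of that of the data from Step 1, $D$ and an independent $Y\sim P_{x^\circ}$.
On the instance of Step 1, it follows that
\begin{equation}\label{eq:barber}
\PP\{P_{u_Y}\notin\A(D)\}\le2\alpha .
\end{equation}

\medskip\noindent\textbf{Step 5: The minimizer must move.}
Let $\mathcal F$ be the event that $D$ occurs in the optimization sample and $x:=x_{\hp}(D)\in\mathcal B$.
The objective (\ref{eq:est}) separates over prompts, so on $\mathcal F$ the point $x$ minimizes $f_D$ over $\X_B$.
By the minimax theorem, there is $Q$ in the closed convex hull of $\A(D)$ such that $x$ minimizes $z\mapsto\E_Q\ell_z$ over $\X_B$ and $\E_Q\ell_x=f_D(x)$.
Since $x$ is interior and $g_x$ is centered, $\E_Qg_x=0$.
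Hence $f_D(x)\le h(x)+\Gamma(x)$.

If in addition $Y\in\mathcal Y_x$, then
\[
\E_{u_Y}\ell_x\ge\ell_x(Y)-2BK\eta>h(x)+\Gamma(x)\ge f_D(x),
\]
so $P_{u_Y}\notin\A(D)$.
As $Y$ is independent of all other variables, Step 3 and (\ref{eq:barber}) give $p_0\PP(\mathcal F)\le2\alpha$.
Thus $\PP(\mathcal F)\le1/2$.

For $\no\ge2N$, the context $D$ is missing from the optimization sample with probability at most $e^{-2}$. Therefore
\[
\E\,\Err(\hp)\ge\delta_0^2\big(\tfrac12-e^{-2}\big)\ge\delta_0^2/3 ,
\]
and (\ref{eq:reverse}) completes the proof.
\end{proof}

\end{document}
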